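# The Price of Non-Preemption for Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Wang showed that the preemptive Smallest-Need-First (SNF) policy has order-optimal mean waiting time for multiserver jobs in a heavy-traffic regime with $n\to\infty$ servers. Their simulations suggest that little is lost without preemption. We show that a polynomial factor can be lost, in their Markovian model and under their heavy-traffic and maximal-need assumptions.

We prove a lower bound for all nonpreemptive policies, and we match it by a reservation policy whenever the parameters scale as powers of $n$. The ratio of the nonpreemptive optimum to the preemptive optimum is $O(n^{1/2})$, and it is $O(n^{1/8})$ under their commonness assumption. Both exponents are best possible. Away from boundary cases, we also find the optimal order when each job may be preempted $p$ times on average. For power-law scalings, $p=n^{1/6}$ always recovers the preemptive order, and no smaller exponent does. Finally, the nonpreemptive version of SNF can be polynomially worse than the best nonpreemptive policy.

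## 1 Introduction

A job in a computing cluster often holds many servers at once. Interrupting it means saving and restoring state on all of them, so schedulers avoid preemption where they can. This paper determines how much waiting that choice causes in a large system.

Hong and Wang (2024) found the optimal order of the mean waiting time of such *multiserver jobs* when the system size, the load and the server needs grow together. Their optimal policy, Smallest-Need-First (SNF), gives preemptive priority to jobs that need fewer servers. They also simulated a nonpreemptive version, SNF-NP, found its performance comparable, and left its analysis open.

Classical theory points the same way as those simulations. For single-server jobs in the Halfin–Whitt regime, nonpreemptive policies asymptotically match preemptive ones (Atar, Mandelbaum and Reiman 2004). We therefore ask:

- *What is the optimal order of the mean waiting time without preemption, and does SNF-NP attain it?*
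- *How many preemptions are needed to recover the preemptive order?*

### 1.1 Model and performance metric

There are $n$ servers, one central queue, and $I$ job types. Type $j$ jobs arrive as a Poisson process of rate $\lambda_j$. Each holds $\ell_j$ servers during an exponential service time of rate $\mu_j$, where $\ell_1\le\dots\le\ell_I=\ell_{\max}$ are positive integers. All arrival processes and service times are independent.

Let $\lambda=\sum_j\lambda_j$. We study $\mathbb E[T^w]$, the steady-state mean time that a job spends in the queue.

### 1.2 Scaling regimes

As $n$ grows, $I$ and the $\mu_j$ stay fixed, while the $\lambda_j$ and $\ell_j$ may vary. The load of type $j$ is $\rho_j=\lambda_j\ell_j/(n\mu_j)$, and the *slack capacity* is $\delta=n-\sum_jn\rho_j$.

The following two-type family, with unit service rates, illustrates the results:
$$
\ell_1=1,\quad \ell_2=\lfloor n^\alpha\rfloor,\quad \delta=2n^\alpha,\quad n\rho_2=n^\beta,\qquad 0<\alpha<\tfrac12<\beta,\quad \alpha+\beta<1. \tag{1}
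$$
With unrestricted preemption, its optimal mean waiting time is $\Theta(n^{-2\alpha})$.

### 1.3 Results

For the family (1), our results read as follows.

- **Lower bound.** Every nonpreemptive policy has $\mathbb E[T^w]=\Omega(n^{-2\alpha}+n^{-\beta})$. The bound $\Omega(n^{-\beta})$ holds even if the scheduler knows all future arrivals and service times.
- **Order-optimal nonpreemptive policy.** SNF with Reservation (SNF-R), which keeps some idle servers away from larger jobs, attains $\Theta(n^{-2\alpha}+n^{-\beta})$.
- **Limited preemption.** With $n^\theta$ preemptions per job, the optimal order is $n^{-2\alpha}+n^{-\beta-\theta}$ for $0\le\theta<1-\alpha-\beta$. It drops to $n^{-2\alpha}$ for $\theta>1-\alpha-\beta$.

For example, $\alpha=0.36$ and $\beta=0.62$ satisfy all of Hong and Wang's assumptions. SNF then has mean waiting time $\Theta(n^{-0.72})$, while the best nonpreemptive policy has $\Theta(n^{-0.62})$.

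**Results on SNF-NP.** Reservation matters even where preemption does not. In Hong and Wang's main parameterized regime, SNF-R is order-optimal among all policies, but SNF-NP can be worse by a factor $n^{1/2-\varepsilon}$. SNF-NP is also worse by a factor $\Omega(n^{0.1})$ on one of the two parameter sets that they simulated.

### 1.4 Technical challenges

The gap comes from short time scales. In (1), the demand of the small jobs moves by about $\sqrt{nt}$ in time $t$, while the large jobs release only about $n^\beta t$ servers. The difference reaches order $n^{1-\beta}$, which exceeds the mean number $\delta$ of idle servers. Workload bounds miss this effect, because they do not limit how quickly servers change hands.

The upper bound has two difficulties. With unequal service rates, the rate at which servers are released depends on the mix of jobs in service. Also, a single departure may release a constant fraction of the slack capacity. We handle the first by combining the real system with an infinite-server system, so that the dependence on the mix cancels. We handle the second by a drift recursion over levels.

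### 1.5 Organization of the paper

Section 2 reviews related work. Sections 3 and 4 give the model and the theorems. Sections 5 and 6 develop bounds on the backlog of small jobs, and Sections 7–9 prove the theorems and corollaries.

## 2 Related work

**Multiserver-job model.** The closest work is Hong and Wang (2024). We take from it the model, the assumptions, the decomposition into subsystems, and the comparison with an infinite-server system.

Wang, Xie and Harchol-Balter (2021) and Anselmi and Doncel (2024) give conditions under which particular nonpreemptive policies have vanishing queueing probability. Chen et al. (2025) analyze nonpreemptive Quickswap policies for jobs that need one server or all servers. Pulungan et al. (2026) use nonpreemptive SNF in a cluster scheduler and note that the known guarantee does not cover it. We know of no earlier lower bound that separates nonpreemptive from preemptive policies in Hong and Wang's regime.

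**Multiclass many-server queues.** Atar, Mandelbaum and Reiman (2004) and Ata and Gurvich (2012) construct nonpreemptive policies whose discounted costs approach the preemptive optimum in the Halfin–Whitt regime. Gamarnik and Stolyar (2012) use infinite-server comparisons for steady-state bounds with unequal service rates. Our lower bound resembles the follower problems of stochastic control, in which a process of limited variation tracks a Brownian motion (Beneš, Shepp and Witsenhausen 1980).

**Reservation policies.** Keeping idle servers for high-priority jobs is a classical idea. It appears as cutoff priority (Schaack and Larson 1986), trunk reservation (Hunt and Laws 1997), and idle-server thresholds (Gurvich, Armony and Mandelbaum 2008). SNF-R is a policy of this kind. Our contribution is its analysis for growing server needs, together with the matching lower bounds.

## 3 Model

**Scheduling policies.** A *policy* observes past arrivals and completions and may randomize, but it does not see service times. Given its observations, the remaining service times are independent exponentials, independent of future arrivals. A *clairvoyant schedule* may depend on all arrival and service times.

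A policy or schedule has *budget* $p$ if, for every $j$, type $j$ jobs are preempted at rate at most $p\lambda_j$. Budget $0$ means nonpreemptive. We consider the following policies.

- *Greedy policies* are nonpreemptive and leave fewer than $\ell_{\max}$ servers idle whenever a job is waiting. An example is SNF-NP, which starts a smallest waiting job whenever it fits.
- *SNF-R.* Let $r=(\delta-\ell_{\max})/(2I)$. After each event, take a waiting job of the smallest type $j$. If starting it would leave at least $(j-1)r$ servers idle, start it and repeat. Otherwise stop.
- *SNF-R$(p)$.* In addition, each type $j$ job in service is returned to the queue at rate $p\mu_j$, and the SNF-R rule is then applied. This policy has budget $p$, and SNF-R$(0)$ is SNF-R.

**System state.** Let $X_j$, $Z_j$ and $Q_j=X_j-Z_j$ count the type $j$ jobs in the system, in service and in the queue. Let $V$ be the number of idle servers.

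In steady state the schedule is jointly stationary with the input. For lower bounds we may assume that such a steady state exists with finite mean queue lengths; otherwise the mean waiting time is taken to be infinite. Little's law gives
$$
\mathbb E[Z_j]=\lambda_j/\mu_j,\qquad \mathbb E[V]=\delta,\qquad \lambda\,\mathbb E[T^w]=\sum_j\mathbb E[Q_j].
$$

**Scaling regimes.** Let $\sigma^2=\sum_j\lambda_j\ell_j^2/\mu_j^2$. The three assumptions below are Hong and Wang's. **Assumptions 1 and 2 are in force throughout.** Assumption 3 is used only where stated.

**Assumption 1 (Heavy traffic).** $\delta=o(\sigma/\log n)$.

**Assumption 2 (Maximal server need).** $\ell_{\max}\le\epsilon_0\delta$ for a constant $\epsilon_0\in(0,1)$.

**Assumption 3 (Commonness).** $\rho_I=\omega\Big(\sqrt{\tfrac{\delta\log n}{\sigma}\cdot\tfrac{\ell_{\max}}{n}}\,\log n\Big)$.

**Subsystems.** For $i\in\{1,\dots,I\}$, define
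$$
\delta_i=n-\sum_{j\le i}n\rho_j,\qquad \sigma_i^2=\sum_{j\le i}\frac{\lambda_j\ell_j^2}{\mu_j^2},\qquad
\tau_i=\frac{\sigma_i^2}{\lambda\ell_i\delta_i},\qquad \kappa_i=\frac{\delta\,\delta_i}{\sigma_i^2}.
$$
A scaling is *power-law* if every $\delta_i$ and every $\sigma_i$ has the order of a power of $n$.

The definitions and Assumptions 1 and 2 give
$$
\sigma_i^2=O(n\ell_i),\qquad \sigma^2\le\sigma_i^2+\delta\delta_i/\mu_{\min},\qquad \lambda\tau_I\ge\sigma^2/\delta^2\to\infty. \tag{2}
$$
They also give $\delta^2=o(n\delta)$. Hence $\delta=o(n)$ and $\sigma^2\ge(n-\delta)/\mu_{\max}=\Omega(n)$.

## 4 Main results

Under Assumptions 1–3, Hong and Wang show that the optimal order over all policies is $\max\{\tau_i:\delta_i=o(\sigma_i/\log n)\}$. Up to logarithms, subsystem $i$ thus contributes when $\delta_i^2\lesssim\sigma_i^2$. We show that without preemption it contributes under the weaker condition $\delta\delta_i\lesssim\sigma_i^2$. Greedy policies can do worse still.

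**Theorem 1 (Mean waiting time under greedy policies).** *Suppose Assumptions 1 and 2 hold, $I\ge2$, and $i=I-1$. Suppose also that $\sigma_i^2=O(\ell_{\max}\delta_i)$ and that $\delta_i$ is within $O(\sigma_i)$ of a multiple of $\ell_{\max}$. Then every greedy policy, including SNF-NP, has*
$$
\mathbb E[T^w]=\Omega\big(\tau_i\max\{1,\ \ell_{\max}/\sigma_i\}\big).
$$

The condition on multiples holds automatically when $\ell_{\max}=O(\sigma_i)$.

**Theorem 2 (Nonpreemptive lower bound).** *Under Assumptions 1 and 2, every nonpreemptive policy has*
$$
\mathbb E[T^w]=\Omega\Big(\max_{i:\ \kappa_i=O(1)}\tau_i\Big).
$$
*If $\kappa_i=o(1)$ and $\delta_i=\Omega(\sigma_i)$, the bound $\Omega(\tau_i)$ also holds for clairvoyant nonpreemptive schedules.*

**Theorem 3 (Mean waiting time under SNF-R).** *Under Assumptions 1 and 2, there is a constant $c>0$ such that*
$$
\mathbb E[T^w]^{\text{SNF-R}}=O\Big(\sum_{i=1}^I\tau_i\,e^{-c\sqrt{\kappa_i}}\Big).
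$$
*If each $\kappa_i$ is either $O(1)$ or $\omega(\log^2n)$, as in every power-law scaling, this matches Theorem 2.*

**Theorem 4 (Limited preemption).** *Suppose Assumptions 1 and 2 hold, and let $p=p(n)\ge0$. Suppose every index $i$ lies in one of these sets:*

- $\mathcal H$: $\delta_i=O(\sigma_i)$;
- $\mathcal M$: $\delta_i=\omega(\sigma_i\log n)$ *and* $(1+p)\kappa_i=o(1)$;
- $\mathcal L$: $\delta_i=\omega(\sigma_i\log n)$ *and* $(1+p)\kappa_i=\omega(\log^2n)$.

*Then the optimal mean waiting time over policies with budget $p$ is*
$$
\Theta\Big(\sum_{i\in\mathcal H}\tau_i+\frac1{1+p}\sum_{i\in\mathcal M}\tau_i\Big),
$$
*and SNF-R$(p)$ attains this order.*

Let $\Gamma$ be the infimum of $\mathbb E[T^w]$ over nonpreemptive policies divided by its infimum over all policies.

**Corollary 1 (Price of non-preemption).** *Suppose Assumptions 1 and 2 hold.*

*(a) $\Gamma=O(n^{1/2})$, and $\Gamma=O\big(1+\ell_{\max}/(n\rho_I^2)\big)$.*

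*(b) Under Assumption 3, $\Gamma=O(n^{1/8})$.*

*(c) In every power-law scaling, SNF-R$(n^{1/6})$ is order-optimal among all policies.*

*None of the exponents $1/2$, $1/8$ and $1/6$ can be lowered, even for two job types and, in (c), for any choice of policy.*

**Corollary 2 (Suboptimality of SNF-NP).**

*(a) Let $\frac12<\gamma<\alpha<\frac{1+\gamma}2$. There is a two-type system satisfying Assumptions 1–3, with $\ell_{\max}=\lfloor n^\gamma\rfloor$, $\delta=n^\alpha$ and $\rho_2\to\frac12$, in which SNF-NP has $\mathbb E[T^w]=\Omega(n^{\gamma-3/2})$ and SNF-R has $\mathbb E[T^w]=\Theta(n^{-\alpha})$.*

*(b) For Parameter Set Two in Hong and Wang's simulations, SNF-NP has $\mathbb E[T^w]=\Omega(n^{-0.7})$ and SNF-R has $\mathbb E[T^w]=\Theta(n^{-0.8})$.*

In (a) the ratio is $\Omega(n^{\alpha+\gamma-3/2})$, and this exponent can be arbitrarily close to $1/2$.

## 5 Proof roadmap and preliminaries

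Fix $i$. Call types $j\le i$ *small* and the remaining types *large*. Define
$$
N=\sum_{j\le i}\ell_jQ_j,\qquad Y=\sum_{j>i}\ell_jZ_j.
$$
We call $N$ the *backlog*. All four theorems follow from bounds on $\mathbb E[N]$, because
$$
\mathbb E[Q_i]\le \mathbb E[N]/\ell_i\le\lambda\,\mathbb E[T^w]. \tag{3}
$$

Our lower bounds apply to arbitrary sequences of policies, so they also hold for the infimum over policies. By passing to subsequences, we may assume that any given ratio of parameters either stays bounded or tends to infinity.

**Infinite-server system.** Let $X_j^\infty$ be independent stationary M/M/$\infty$ queues with rates $\lambda_j,\mu_j$, coupled with the real system so that $X_j^\infty\le X_j$. For lower bounds, we give every job the same arrival and service time in both systems. Section 6.2 uses a different coupling for upper bounds. Set
$$
\xi_j=\ell_jX_j^\infty-n\rho_j,\qquad D_j=\ell_j(X_j-X_j^\infty),\qquad \xi=\sum_{j\le i}\xi_j,\qquad D=\sum_{j\le i}D_j.
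$$
Then $D_j\ge0$ and $\mathbb E[D_j]=\ell_j\mathbb E[Q_j]$. Counting servers gives
$$
\xi=\delta_i+N-D-Y-V,\qquad\text{and}\qquad \mathbb E[D]=\mathbb E[N]. \tag{4}
$$

**Normal approximation.** Let $F$ be the centered sum of a function $\varphi$ over a Poisson process with finite intensity measure $\nu$. The Berry–Esseen bound for compound Poisson sums (Michel 1993) says that the distribution function of $F$ is uniformly within
$$
O\Big(\int|\varphi|^3d\nu\Big/(\operatorname{Var}F)^{3/2}\Big)
$$
of the centered normal one with the same variance. We apply it to the small jobs of the infinite-server system in two ways.

- Let $t=O(1)$. Let $F_{\rm out}$, $F_{\rm in}$ and $F_{\rm stay}$ be the centered total needs of the jobs present at time $0$ but not $t$, at $t$ but not $0$, and at both times. These variables are independent, and
$$
\xi(0)=F_{\rm stay}+F_{\rm out},\qquad \xi(t)=F_{\rm stay}+F_{\rm in}.
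$$
The first two have variance $\sum_{j\le i}\ell_j^2(\lambda_j/\mu_j)(1-e^{-\mu_jt})=\Theta(\sigma_i^2t)$. The third has variance $\Theta(\sigma_i^2)$.
- Let $t=\Omega(1)$. The autocorrelation of $\xi_j$ at lag $s$ is $e^{-\mu_js}$, so $\int_0^t\xi$ has variance $\Theta(\sigma_i^2t)$. Here $\varphi$ is a job's need times the length of its overlap with $[0,t]$. For service time $S$, this overlap is at most $S$ and integrates to $St$ over arrival times. Hence $\int\varphi^3d\nu=O(\ell_i\sigma_i^2t)$.

For all four variables, the approximation error is $O(\ell_i/\sqrt{\operatorname{Var}F})$.

**Drift method.** For a stationary Markov chain with generator $G$, we have $\mathbb E[Gf]=0$ whenever $|f|$ times the total jump rate is integrable (Glynn and Zeevi 2008).

## 6 Backlog bounds

**Lemma 1 (Backlog lower bounds).**

*(a) If $\delta_i=O(\sigma_i)$, every policy has $\mathbb E[N]=\Omega(\sigma_i^2/\delta_i)$.*

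*(b) If $\delta_i=\Omega(\sigma_i)$ and $(1+p)\kappa_i=o(1)$, every clairvoyant schedule with budget $p$ has $\mathbb E[N]=\Omega\big(\sigma_i^2/((1+p)\delta_i)\big)$.*

*(c) If $\delta_i=\Omega(\sigma_i)$, $\kappa_i=O(1)$ and $\lambda\tau_i\to\infty$, every nonpreemptive policy has $\mathbb E[N]=\Omega(\sigma_i^2/\delta_i)$.*

Part (a) is an order-wise form of Hong and Wang's workload bound on a slightly wider range. With $i=I$, it shows that every policy has
$$
\lambda\,\mathbb E[T^w]=\Omega(\lambda\tau_I)=\omega(1). \tag{5}
$$

**Lemma 2 (Backlog upper bound).** *Under SNF-R$(p)$, for any $p\ge0$, $\mathbb E[N]=O(\ell_i+\sigma^2/\delta_i)$.*

**Lemma 3 (Backlog upper bound in lighter traffic).** *If $\delta_i=\omega(\sigma_i\log n)$, then under SNF-R$(p)$,*
$$
\mathbb E[N]=O\Big(\ell_i+\frac{\sigma_i^2}{(1+p)\delta_i}\,e^{-c\sqrt{(1+p)\kappa_i}}\Big),
$$
*where $c>0$ depends only on $I$, $\epsilon_0$ and the service rates.*

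### 6.1 Proof of Lemma 1

**Part (a).** Let $q=\sigma_i^2/\delta_i$ and $t=\sigma_i^2/\delta_i^2=\Omega(1)$. By (2), $\sigma=O(\sigma_i)=O(q)$, so $q=\omega(\ell_i)$.

Define the remaining work of a job as its need times its remaining service time. Let $H$ be the remaining work of the small jobs in the real system minus that in the infinite-server system. Then $H\ge0$, and memorylessness gives
$$
\mathbb E[H]=\sum_{j\le i}\ell_j\mathbb E[Q_j]/\mu_j\le\mathbb E[N]/\mu_{\min}.
$$
Moreover, $H'=\sum_{j\le i}\ell_j(X_j^\infty-Z_j)\ge\xi-\delta_i$, so $H(t)\ge\int_0^t\xi-q$. The integral has standard deviation $\Theta(q)$, so it exceeds $2q$ with probability $\Omega(1)$. Thus $\mathbb E[H]=\Omega(q)$.

**Part (b).** Apply (4) at times $0$ and $t$, and drop terms of known sign:
$$
N(t)+D(0)\ \ge\ F_{\rm in}-F_{\rm out}-V(0)-\big(Y(0)-Y(t)\big)^+. \tag{6}
$$
Let $q=\sigma_i^2/((1+p)\delta_i)$, so that $q=\omega(\delta)$. For a constant $\eta\in(0,1]$, let $t=\eta^2q^2/\sigma_i^2=O(1)$. By the normal approximation, $\mathbb E[(F_{\rm in}-F_{\rm out})^+]\ge c_1\eta q$ for large $n$, with $c_1>0$ independent of $\eta$.

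The process $Y$ falls only through completions and preemptions. Therefore
$$
\mathbb E\big[(Y(0)-Y(t))^+\big]\le(1+p)\,t\sum_{j>i}\lambda_j\ell_j\le\mu_{\max}\eta^2q.
$$
Now (6) gives $2\mathbb E[N]\ge c_1\eta q-\mu_{\max}\eta^2q-\delta$. For small $\eta$, this is $\Omega(q)$.

**Part (c).** Let $q=\sigma_i^2/\delta_i=\omega(\ell_i)$ and $t=\sigma_i^2/\delta_i^2=O(1)$. Let $Y_{\rm out}$ be the total need of the large jobs in service at time $0$ whose remaining service time is at most $t$. Without preemption, $Y(0)-Y(t)\le Y_{\rm out}$.

The variable $A=|F_{\rm out}|+V(0)+Y_{\rm out}$ has mean $O(q+\delta+\delta_it)\le Cq$ for some constant $C$. It does not depend on jobs arriving after time $0$, so it is independent of $F_{\rm in}$.

Markov's inequality gives $\mathbb P(A\le2Cq)\ge\frac12$. The normal approximation gives $\mathbb P(F_{\rm in}\ge(2C+1)q)=\Omega(1)$. By (6), $N(t)+D(0)\ge q$ with probability $\Omega(1)$, so $\mathbb E[N]=\Omega(q)$. ∎

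### 6.2 Preliminaries for Lemmas 2 and 3

In the rest of this section the policy is SNF-R$(p)$. Write
$$
\mu=\mu_{\min},\qquad c_j=\mu/\mu_j\in(0,1],\qquad \delta'=\ell_{\max}+Ir=(\delta+\ell_{\max})/2.
$$
By Assumption 2, $r=\Theta(\delta)$ and $\delta_i-\delta'=\Theta(\delta_i)$.

**Stability.** The drift of $W=\sum_j\ell_jX_j/\mu_j$ is $V-\delta$. If $W>n/\mu$, some job is waiting, so $V\le\delta'$ and the drift is at most $-(1-\epsilon_0)/2$. The jumps of $W$ have size $O(n)$ and total rate $O(n)$.

Foster's criterion therefore gives a stationary distribution. By the Lyapunov tail bound of Bertsimas, Gamarnik and Tsitsiklis (2001), $W$ has a geometric tail on a scale polynomial in $n$. In particular, all its moments are finite and $\mathbb E[W^2]=n^{O(1)}$.

**Coupling.** The real and infinite-server systems share arrivals. A type $j$ departure occurs

- in both systems at rate $\mu_j\min\{Z_j,X_j^\infty\}$;
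- in the real system alone at rate $\mu_j(Z_j-X_j^\infty)^+$;
- in the infinite-server system alone at rate $\mu_j(X_j^\infty-Z_j)^+$.

This preserves $X_j^\infty\le X_j$. We use the stationary version of the joint chain.

**The corrected deficit.** Let $U=N-V+ir$. If $N>0$, the policy ensures that $V<\ell_i+(i-1)r$. A large job starts only when $N=0$, and it leaves at least $ir$ servers idle. These facts give:

- **(P1)** $U\le0$ just after a large job starts.
- **(P2)** $U>0$ implies $V\le\delta'$.
- **(P3)** $N\le\ell_i+(U-r)^+$.

We correct $U$ for unequal service rates, using weights like those in Hong and Wang's workload upper bound. Let $\hat D=\sum_{j\le i}c_jD_j$ and $u=U-(D-\hat D)\le U$. By (4),
$$
u=\sum_{j\le i}\ell_j\big(c_jX_j+(1-c_j)X_j^\infty\big)+Y-n+ir=\xi+\hat D+Y-\delta_i+ir. \tag{7}
$$
Starting or preempting a small job leaves $u$ unchanged.

By (P3), $N\le\ell_i+(u-r)^++D-\hat D$. Since $\mathbb E[N]=\mathbb E[D]$, these two terms cancel in expectation, and we obtain
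$$
\frac{\mu}{\mu_{\max}}\,\mathbb E[N]\ \le\ \mathbb E[\hat D]\ \le\ \ell_i+\mathbb E[(u-r)^+]. \tag{8}
$$
It remains to bound the upper tail of $u$.

### 6.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $g=\mu(\delta_i-\delta')/2$ and $\Xi=\sum_{j\le i}(1-c_j)\ell_jX_j^\infty$. Define
$$
B(t)=\sup_{s\le t}\big[\Xi(t)-\Xi(s)-g(t-s)\big]\ge0.
$$
The arrivals and the departures of a stationary M/M/$\infty$ queue are each Poisson processes (Burke 1956). Hence, as a function of $t-s$, the increment $\Xi(t)-\Xi(s)$ is a sum of two centered compound Poisson processes, each with variance $O(\sigma_i^2)$ per unit time.

For such a process $M$, Kingman's (1962) bound states that $\mathbb E\sup_{s\ge0}(M(s)-gs/2)\le\operatorname{Var}M(1)/g$. Applying it to each process separately gives $\mathbb E[B]=O(\sigma_i^2/g)$.

Let $R=(u-B)^+$, and write $u-B=(u-\Xi)+(\Xi-B)$. The second term equals $\inf_{s\le t}[\Xi(s)+g(t-s)]$. It has no upward jumps and grows at rate at most $g$.

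Assign a number $\Delta$ to each event:

- $\Delta=c_j\ell_j$ when a small job of type $j$ arrives;
- $\Delta=-c_j\ell_j$ when a job of any type $j$ completes in the real system;
- $\Delta=0$ otherwise.

Unless a large job starts, (7) shows that the increment of $u-\Xi$ at the event is at most $\Delta$. If a large job does start, then $R=0$ afterwards by (P1). In both cases, $R^2$ increases by at most $2R\Delta+\Delta^2$.

The rate-weighted sum of $\Delta$ over events is
$$
\mu(n-\delta_i)-\mu(n-V)=-\mu(\delta_i-V).
$$
By (P2), this is at most $-2g$ when $R>0$. The rate-weighted sum of $\Delta^2$ has mean at most $2\sum_j\lambda_jc_j^2\ell_j^2=2\mu^2\sigma^2$.

The process $R$ is stationary, and it is square integrable because $R\le u^+$. Hence
$$
0\le2g\,\mathbb E[R]-4g\,\mathbb E[R]+2\mu^2\sigma^2.
$$
Thus $\mathbb E[u^+]\le\mathbb E[R]+\mathbb E[B]=O(\sigma^2/\delta_i)$, and (8) completes the proof. ∎

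**Proof of Lemma 3.** We proceed in four steps.

*Step 1: scales.* We have $\delta_i/\delta=\omega(\log^2n)$. Otherwise, (2) would give $\sigma^2=O(\delta^2\log^2n)$ along a subsequence, contradicting Assumption 1.

For a constant $\eta\in(0,1/8]$ chosen below, define
$$
v=\sigma_i^2+\ell_i\delta_i+\frac{\delta^3}{\delta_i},\qquad h=\min\Big\{\eta\delta_i,\sqrt{\frac{v\delta_i}{\delta}}\Big\},\qquad \mathcal E=\Big\{\sum_{j\le i}|\xi_j|\le h\Big\}.
$$
Both $\delta_i^2/v$ and $h^2/v$ are $\omega(\log^2n)$, and $h\ge\delta$ for large $n$. Bernstein's inequality for Poisson variables gives
$$
\mathbb P(\mathcal E^c)\le2I\exp\Big(-\Omega\Big(\frac{h^2}{\sigma_i^2+\ell_ih}\Big)\Big)=n^{-\omega(1)}.
$$

*Step 2: drift above a level.* Fix $a\in[0,h]$, and let $x=(u-a)^+$ and $f=x^2$. By (P1), starts of large jobs do not change $f$. Define
$$
\psi(x)=\frac{x^2-((x-\delta)^+)^2}{\delta}=\begin{cases}x^2/\delta,&x\le\delta,\\ 2x-\delta,&x\ge\delta.\end{cases}
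$$
Since $\ell_j\le\delta$, convexity shows that removing a large type $j$ job from service lowers $f$ by at least $\ell_j\psi(x)$. Large completions and preemptions therefore contribute at most $-(1+p)\mu Y\psi(x)$ to $Gf$.

A small arrival or departure changes $u$ by some $\Delta$ with $|\Delta|\le\ell_i$. It changes $f$ by at most $2x\Delta+\Delta^2\mathbf 1\{u>a-\ell_i\}$. By (7), the rate-weighted sum of these $\Delta$ is
$$
\sum_{j\le i}\ell_j\big(\lambda_j-\mu Z_j-(\mu_j-\mu)X_j^\infty\big)=\mu(Y+V-\delta_i)-\sum_{j\le i}(\mu_j-\mu)\xi_j.
$$
On $\mathcal E$, (7) gives $Y+\hat D\le\delta_i+2h+x$. So on $\mathcal E$ the rate-weighted sum of $\Delta^2$ is at most
$$
\sum_{j\le i}\ell_j^2(\lambda_j+\mu_jX_j)=O\big(\sigma_i^2+\ell_i(h+\hat D)\big)=O(v+hx).
$$
Also, $V\le\delta\le h$ when $x>0$, by (P2). Combining these bounds, on $\mathcal E$ we have
$$
Gf\le\mu(Y-\delta_i)\big(2x-\psi(x)\big)-\mu(\delta_i+pY)\psi(x)+O(hx)+O(v)\mathbf 1\{u>a-\ell_i\}.
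$$

Since $0\le2x-\psi(x)\le\min\{2x,\delta\}$ and $Y-\delta_i\le2h+x$, the first term is at most $5\mu hx$. Let $C_1hx$ bound the first and third terms together. The constant $C_1$ does not depend on $\eta$, so we may choose $\eta\le\mu/(2C_1)$. Then
$$
C_1hx\le\tfrac12\mu\delta_i\psi(x)+O(v)\mathbf 1\{x>0\}.
$$
For $x\ge\delta$, this follows from $\psi(x)\ge x$. For $x<\delta$, it follows from the arithmetic–geometric mean inequality and $h^2\delta/\delta_i\le v$.

Only small arrivals raise $f$, so $Gf\le O(n)(u^++n)$ in every state. Since $\mathbb E[(u^+)^2]=n^{O(1)}$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ above by $n^{-\omega(1)}$. Now $\mathbb E[Gf]=0$ gives, uniformly in $a\in[0,h]$,
$$
\mathbb E\big[(\tfrac12\delta_i+pY)\,\psi(x)\,\mathbf 1_{\mathcal E}\big]\le C_2v\,\mathbb P(u>a-\ell_i)+n^{-\omega(1)}. \tag{9}
$$

*Step 3: tail bounds.* Let $K=\max\{1,8C_2\}$ and $w(z)=K(z+\sqrt{\delta z})$, so that $\psi(w(z))\ge Kz$. Set
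$$
w_0=w(v/\delta_i),\qquad w_1=w\big(v/((1+p)\delta_i)\big).
$$
Dropping $pY$ from (9) gives
$$
\mathbb P(u>a+w_0)\le\tfrac12\mathbb P(u>a-\ell_i)+n^{-\omega(1)}.
$$
On $\mathcal E\cap\{x>0,\ \hat D\le\delta_i/2\}$, (7) gives $Y\ge\delta_i/2-h-\delta\ge\delta_i/4$. So (9) also gives
$$
\mathbb P(u>a+w_1)\le\tfrac12\mathbb P(u>a-\ell_i)+\mathbb P(\hat D>\delta_i/2)+n^{-\omega(1)}.
$$
Put $s_k=w_k+\ell_i$. Iterating each recursion and using Markov's inequality, we find for $0\le y\le h$ that
$$
\mathbb P(u>y)\le2^{1-y/s_0}+n^{-\omega(1)},\qquad
\mathbb P(u>y)\le2^{1-y/s_1}+\frac{4\mathbb E[\hat D]}{\delta_i}+n^{-\omega(1)}. \tag{10}
$$

*Step 4: conclusion.* We have $s_0=O(v/\delta_i+\sqrt{v\delta/\delta_i})$, and hence
$$
h/s_0=\Omega\big(\min\{\delta_i^2/v,\ \delta_i/\delta\}\big)=\omega(\log^2n).
$$
The first bound in (10) and Cauchy–Schwarz give $\mathbb E[(u-h)^+]=o(1)$. Integrating the second bound over $[r,h]$ then gives
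$$
\mathbb E[(u-r)^+]\le3s_12^{-r/s_1}+4\eta\,\mathbb E[\hat D]+o(1).
$$
Since $4\eta\le\frac12$, substitution in (8) yields $\mathbb E[N]=O(\ell_i+s_12^{-r/s_1})$.

Let $q=\sigma_i^2/((1+p)\delta_i)$ and $z=\max\{q,\ell_i,\delta^3/\delta_i^2\}$. Then $s_1=O(z+\sqrt{\delta z})$. Because $r=\Theta(\delta)$,
$$
s_12^{-r/s_1}=O\big(ze^{-c\sqrt{\delta/z}}\big).
$$
Here, when $z<\delta$, a factor $\sqrt{\delta/z}$ is absorbed by reducing $c$.

If $z=\ell_i$, this bound is $O(\ell_i)$. If $z=\delta^3/\delta_i^2$, it is $o(1)$ by Step 1. If $z=q$, it is the claimed term, since $\delta/q=(1+p)\kappa_i$. ∎

## 7 Proof of Theorem 1 (mean waiting time under greedy policies)

In a congested system, a greedy policy lets large jobs take all the servers that they can. We show that the demand of the small jobs often outgrows the remaining space before a large job leaves.

Write $\ell=\ell_{\max}$ and $i=I-1$. The hypotheses give $\sigma^2=O(\ell\delta_i)$, so Assumptions 1 and 2 imply $\ell\le\delta=o(\delta_i)$. Define
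$$
t=\ell/\delta_i=o(1),\qquad q=\sigma_i\sqrt t,\qquad m=\min\{\ell,\sigma_i\}.
$$
Then $q=o(\sigma_i)$, $q=O(\ell)$ and $\sigma_i=o(\delta_i)$. The claim is equivalent to $\lambda\mathbb E[T^w]=\Omega(q^2/(m\ell_i))$. If $q=O(\ell_i)$, this follows from (5), so assume $q=\omega(\ell_i)$.

For a large constant $K$, the set
$$
\mathcal B=\{b\in\delta_i+\ell\mathbb Z:\ |b|\le K\sigma_i\}
$$
is nonempty and has $\Omega(\sigma_i/m)$ elements. Let $k=\lceil(\delta_i+K\sigma_i)/\ell\rceil$, and consider three events:

- $E_1$: $|F_{\rm stay}-b|\le q$ for some $b\in\mathcal B$, $F_{\rm out}\in[-3q,-2q]$, and $F_{\rm in}\ge2q$.
- $E_2$: $\ell X_I^\infty(0)>\delta_i+(K+1)\sigma_i$.
- $E_3$: the $\min\{k,Z_I(0)\}$ oldest type $I$ jobs in service at time $0$ are still in service at time $t$.

**Probability of the events.** By the normal approximation, each interval $[b-q,b+q]$ contains $F_{\rm stay}$ with probability $\Omega(q/\sigma_i)$. Since $q=O(\ell)$, any point lies in $O(1)$ of these intervals. Independence of the three variables then gives $\mathbb P(E_1)=\Omega(q/m)$.

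The variable $X_I^\infty(0)$ is Poisson with mean $(\delta_i-\delta)/\ell\to\infty$. The event $E_2$ requires it to exceed its mean by $O(1)$ standard deviations, so $\mathbb P(E_2)=\Omega(1)$. The events $E_1$ and $E_2$ concern the inputs of different job types and are independent.

Condition on the policy's history up to time $0$ and on the arrival and service times of all small jobs. This determines $E_1$. The remaining service times of the type $I$ jobs present at time $0$ are still independent exponentials, and both $E_2$ and $E_3$ are increasing in them.

Increasing events of independent variables are positively correlated (Harris 1960). Since $kt=O(1)$,
$$
\mathbb P(E_1\cap E_2\cap E_3)\ge e^{-\mu_Ikt}\,\mathbb P(E_1)\mathbb P(E_2)=\Omega(q/m).
$$

**Backlog on the events.** Suppose all three events occur. Then $b-4q\le\xi(0)\le b-q$ and $\xi(t)\ge b+q$. For large $n$, the total need at time $0$ is at least
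$$
n-\delta_i+\xi(0)+\ell X_I^\infty(0)>n.
$$
Some job is therefore waiting, and greediness gives $V(0)<\ell$.

If $D(0)\le q$, then (4) gives $Y(0)>\delta_i-b-\ell$. Both $Y(0)$ and $\delta_i-b$ are multiples of $\ell$, so $Y(0)\ge\delta_i-b$. By $E_3$, also $Y(t)\ge\delta_i-b$. Applying (4) at time $t$ gives $N(t)\ge\xi(t)-\delta_i+Y(t)\ge q$.

Thus $D(0)+N(t)\ge q$ whenever all three events occur. It follows that $2\mathbb E[N]=\Omega(q^2/m)$, and (3) completes the proof. ∎

## 8 Proofs of Theorems 2–4 (optimal mean waiting times)

**Proof of Theorem 2.** Fix $i$ with $\kappa_i=O(1)$. If $\lambda\tau_i=O(1)$, use (5). If $\delta_i=O(\sigma_i)$, use Lemma 1(a) and (3). In the remaining case, use Lemma 1(c) and (3). The clairvoyant statement is Lemma 1(b) with $p=0$. ∎

**Proof of Theorem 3.** If $\kappa_i=O(1)$, then $\sigma^2=O(\sigma_i^2)$ by (2), and we apply Lemma 2.

If $\kappa_i\to\infty$, then $\sigma^2=O(\delta\delta_i)$, so $\delta_i/\delta=\omega(\log^2n)$ by Assumption 1. Hence $\delta_i^2/\sigma_i^2=\kappa_i\delta_i/\delta=\omega(\log^2n)$, and Lemma 3 applies.

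In both cases, (3) gives
$$
\mathbb E[Q_i]=O\big(1+\lambda\tau_ie^{-c\sqrt{\kappa_i}}\big).
$$
Sum over $i$. The term $i=I$ absorbs the additive constants, because $\kappa_I\to0$ and $\lambda\tau_I\to\infty$. Finally, $\lambda\tau_i=O(n)$, so terms with $\kappa_i=\omega(\log^2n)$ are negligible. ∎

**Proof of Theorem 4.** The lower bound follows from (3), using Lemma 1(a) on $\mathcal H$ and Lemma 1(b) on $\mathcal M$.

For the upper bound, $i\in\mathcal H$ implies $\sigma^2=O(\sigma_i^2)$, so Lemma 2 gives $\mathbb E[Q_i]=O(1+\lambda\tau_i)$. Lemma 3 gives $\mathbb E[Q_i]=O(1+\lambda\tau_i/(1+p))$ on $\mathcal M$ and $\mathbb E[Q_i]=O(1)$ on $\mathcal L$. The additive constants are absorbed because $I\in\mathcal H$. ∎

## 9 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** By Lemma 1(a), the optimum over all policies is $\Omega(\tau_i)$ whenever $\delta_i=O(\sigma_i)$. This covers $i=I$. For the upper bounds, it therefore suffices to compare the terms with $i<I$ and $\delta_i\ge\sigma_i$ against $\tau_I$.

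For such $i$, (2) gives $\lambda\tau_i\le\sigma_i/\ell_i=O(\sqrt n)$. With Theorem 3 and (5), this proves $\Gamma=O(\sqrt n)$.

For each fixed $\theta>0$, we have $e^{-c\sqrt\kappa}=O(\kappa^{-\theta})$. Hence
$$
\frac{\tau_ie^{-c\sqrt{\kappa_i}}}{\tau_I}=O\bigg(\frac{n\ell_{\max}\delta}{\delta_i\sigma^2}\Big(\frac{\sigma^2}{\delta\delta_i}\Big)^{\theta}\bigg). \tag{11}
$$
Taking $\theta=1$ and using $\delta_i\ge n\rho_I$ completes (a).

Assumption 3 gives $\delta_i^2\ge n\delta\ell_{\max}/\sigma$ for large $n$. With $\theta=\frac12$, the bound (11) becomes
$$
O\Big(\big(n\ell_{\max}/(\sigma\delta)\big)^{1/4}\Big)=O(n^{1/8}),
$$
because $\ell_{\max}\le\delta$ and $\sigma=\Omega(\sqrt n)$. This proves (b).

For (c), let $p=n^{1/6}$. In a power-law scaling, each $\delta_i/\sigma_i$ is $O(1)$ or $\omega(\log n)$. Indices of the first kind are handled by Lemma 2, as in Theorem 4. For the second kind, Lemma 3 and $e^{-c\sqrt y}=O(y^{-2})$ give
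$$
\mathbb E[Q_i]=O\Big(1+\frac{\sigma_i^6}{p^3\ell_i\delta_i^3\delta^2}\Big)
=O\Big(1+\frac{\sigma_i}{p^3\ell_i}\cdot\frac{\sigma^2}{\delta^2}\Big)=O(\lambda\tau_I).
$$

For sharpness, use the family (1). It satisfies Assumptions 1 and 2, and it satisfies Assumption 3 when $\beta>\alpha+\frac14$. Here $\lambda$, $\sigma_1^2$ and $\sigma^2$ are $\Theta(n)$, so
$$
\tau_1=\Theta(n^{-\beta}),\qquad\tau_2=\Theta(n^{-2\alpha}),\qquad\kappa_1=\Theta(n^{\alpha+\beta-1}).
$$
The proof of (c) shows that the optimum over all policies is $\Theta(\tau_2)$. Theorem 2 then gives $\Gamma=\Omega(n^{2\alpha-\beta})$. For small $\eta>0$, take the following parameters.

- For (a), take $\alpha=\frac12-2\eta$ and $\beta=\frac12+\eta$. Then $\Gamma=\Omega(n^{1/2-5\eta})$.
- For (b), take $\alpha=\frac38-\eta$ and $\beta=\frac58$. Then Assumption 3 holds and $\Gamma=\Omega(n^{1/8-2\eta})$.
- For (c), take $\alpha=\frac13$, $\beta=\frac12+\eta$ and $p=n^{1/6-2\eta}$. Then $(1+p)\kappa_1=o(1)$. By Theorem 4, every policy with budget $p$ has $\mathbb E[T^w]=\Omega(n^\eta\tau_2)$. ∎

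**Proof of Corollary 2.** (a) Take unit service rates, $\ell_1=1$ and $\ell_2=\lfloor n^\gamma\rfloor$. Choose the arrival rates so that $\delta=n^\alpha$ and $\delta_1=\ell_2\lfloor n/(2\ell_2)\rfloor$. Then $\lambda$, $\sigma_1^2$ and $\delta_1$ are $\Theta(n)$, and $\sigma^2=\Theta(n^{1+\gamma})$. Assumptions 1–3 and the hypotheses of Theorem 1 hold.

Since $\tau_1=\Theta(1/n)$, Theorem 1 gives $\Omega(n^{\gamma-3/2})$ for SNF-NP. Since $\kappa_1=\Theta(n^\alpha)$, Theorems 2 and 3 give $\Theta(\tau_2)=\Theta(n^{-\alpha})$ for SNF-R.

(b) This parameter set has server needs $1$, $\lfloor\log_2n\rfloor$ and $\lfloor\sqrt n\rfloor$, with fixed service rates. Its slack capacity is $\delta=2\lfloor\sqrt n\rfloor$, and its loads satisfy $\rho_1=\rho_2$ and $\rho_3=n^{-0.3}$. Thus
$$
\lambda=\Theta(n),\qquad\sigma_2^2=\Theta(n\log n),\qquad\delta_2=\Theta(n^{0.7}),\qquad\sigma^2=\Theta(n^{1.2}).
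$$
Assumptions 1 and 2 hold, $\sigma_2^2=O(\ell_3\delta_2)$, and $\ell_3=O(\sigma_2)$. Theorem 1 gives $\Omega(\tau_2)=\Omega(n^{-0.7})$ for SNF-NP. Both $\kappa_1$ and $\kappa_2$ are $\Omega(n^{0.2}/\log n)$, so SNF-R has $\Theta(\tau_3)=\Theta(n^{-0.8})$. ∎

## 10 Conclusion and future work

Hong and Wang's optimal waiting-time order cannot in general be reached without preemption. Under their heavy-traffic and maximal-need assumptions, we have found the nonpreemptive optimum for all power-law scalings and the exact worst-case exponents of the gap. We have also found the trade-off between preemptions and waiting time away from boundary cases.

Three questions remain open. (i) Theorems 2 and 3 need not match when some $\kappa_i$ diverges no faster than $\log^2n$, and Theorem 4 excludes similar windows. (ii) For SNF-NP we prove only lower bounds, not its exact order. (iii) Our upper bounds rely on exponential service times.

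## References

- Anselmi J, Doncel J (2024). Balanced Splitting: A framework for achieving zero-wait in the multiserver-job model. arXiv:2409.18557.
- Ata B, Gurvich I (2012). On optimality gaps in the Halfin–Whitt regime. *Ann. Appl. Probab.* 22.
- Atar R, Mandelbaum A, Reiman MI (2004). Scheduling a multi class queue with many exponential servers: Asymptotic optimality in heavy traffic. *Ann. Appl. Probab.* 14.
- Beneš VE, Shepp LA, Witsenhausen HS (1980). Some solvable stochastic control problems. *Stochastics* 4.
- Bertsimas D, Gamarnik D, Tsitsiklis JN (2001). Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Ann. Appl. Probab.* 11.
- Burke PJ (1956). The output of a queuing system. *Oper. Res.* 4.
- Chen Z, Anggraito A, Olliaro D, Marin A, Ajmone Marsan M, Berg B, Grosof I (2025). Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893.
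- Gamarnik D, Stolyar AL (2012). Multiclass multiserver queueing system in the Halfin–Whitt heavy traffic regime: Asymptotics of the stationary distribution. *Queueing Systems* 71.
- Glynn PW, Zeevi A (2008). Bounding stationary expectations of Markov processes. *IMS Collections* 4.
- Gurvich I, Armony M, Mandelbaum A (2008). Service-level differentiation in call centers with fully flexible servers. *Management Sci.* 54.
- Harris TE (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Hong Y, Wang W (2024). Sharp waiting-time bounds for multiserver jobs. *Stochastic Systems* 14(4):455–478. arXiv:2109.05343.
- Hunt PJ, Laws CN (1997). Optimization via trunk reservation in single resource loss systems under heavy traffic. *Ann. Appl. Probab.* 7.
- Kingman JFC (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.
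- Michel R (1993). On Berry–Esseen results for the compound Poisson distribution. *Insurance Math. Econom.* 13.
- Pulungan R, Prasasta RS, Pradata SY, Mursalim, Takizawa H, Amrizal MA (2026). A Smallest-Need-First job scheduling framework with adaptive optimization of idle node counts for energy-efficient HPC systems. arXiv:2608.29656.
- Schaack C, Larson RC (1986). An N-server cutoff priority queue. *Oper. Res.* 34.
- Wang W, Xie Q, Harchol-Balter M (2021). Zero queueing for multi-server jobs. *Proc. ACM Meas. Anal. Comput. Syst.* 5.
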